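# On the Two-Thirds Rule for Campaigns in Identical Swing States

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Electoral College game of Morales and Thraves, two candidates divide a fixed budget among $n$ states whose vote shares are Dirichlet with precision $k$. The mixed equilibria they compute use only a handful of campaign plans. We solve the game exactly for $n\ge3$ states with equal electoral votes and the same bias $\alpha$ towards both candidates, in the range $n\le k\le c\,\alpha n^2$, where $c>0$ is an absolute constant. In equilibrium, each candidate draws $m$ states uniformly at random and splits her budget equally among them, where
$$\frac mn=\min\Big\{1,\frac{2k}{3(k-n)}\Big\}+O\Big(\frac1n+\frac{k}{\alpha n^2}\Big).$$
Up to this error, randomization begins at $k=3n$, and the fraction of states visited then falls towards two thirds. For each $n$ and $\alpha$, the equilibrium is unique for all but finitely many $k$ in the range, so none of its $\binom nm$ plans can be dropped. Away from the points where $m$ changes, we also bound from below the number of plans in approximately optimal strategies.

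## 1. Introduction

### 1.1. Motivation

A candidate whose itinerary is predictable can be outbid in a majority of the states. Noise in the vote protects her, since a small edge in effort then buys little. Morales and Thraves (2020) model this trade-off with Dirichlet vote shares, whose precision is a parameter $k$. Under the Electoral College, their computations give pure equilibria for small $k$ and mixed equilibria for larger $k$.

These mixtures are small. In their experiments with 5 to 50 states, an equilibrium strategy uses about three or four plans on average. In their experiment on polarization, the number of plans falls from six to one as the campaign retreats to the swing states. If this were a general property, equilibria would be easy to describe, and adding a few best responses at a time would be a good way to find them. This leads to our research question: **How does a candidate randomize among the swing states, and how many plans does she need?**

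We answer it for identical, evenly divided states. We assume that $k\ge n$, and that the average effort per state is small compared with the noise. The second condition holds for fixed $n$ and $k$ once polarization is high. It also holds for fixed biases and fixed $k/n$ once there are many states.

### 1.2. Contributions and Structure of the Paper

Under these assumptions, the contributions are the following:

1. **Equilibrium:** Splitting the budget equally over a uniformly random set of $m$ states is an exact equilibrium, for an integer $m$ that we locate. We also locate the value of $k$ at which the pure equilibrium disappears.
2. **Uniqueness:** Apart from finitely many values of $k$, there is no other equilibrium. A candidate must use every set of $m$ states, with exactly the same probability. The number of these sets can be exponential in $n$.
3. **Approximation:** Away from the points where $m$ changes, accuracy $(s/n)^{Ct}$ requires $\binom nt$ plans for $t\le (n-m)/2$, where $s$ is the ratio of effort to noise. This gives a lower bound for the algorithm of Morales and Thraves. A companion bound shows that the number of plans can stay exponential under arbitrarily high polarization.

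Section 2 reviews the literature. Section 3 presents the model and its equilibrium, Section 4 studies the number of plans, and Section 5 concludes. The proofs are in the appendices.

## 2. Literature Review

In the classical Blotto game, players maximize the expected value of the battlefields won (Gross and Wagner 1950, Roberson 2006). A mixed strategy then matters only through its marginals, so one coupling of them is as good as another. This reduction underlies the polynomial-time algorithm of Ahmadinejad et al. (2019) for the discrete game. It is not available when players maximize the probability of a majority, an objective for which Behnezhad et al. (2019) study strategies of small support. In our setting, equilibrium determines the entire joint distribution.

With noisy battlefields and a majority objective, most work concerns pure equilibria (Lake 1979, Snyder 1989, Duffy and Matros 2015). The strongest existence result we know is that of Kuang, Lu and Zhu (2026). For equal weights and ratio-form battles whose odds are concave in effort, they prove that the equilibrium is unique and pure. Klumpp and Polborn (2006) and Kuang and Lu (2026) obtain mixed equilibria on identical Tullock battlefields with costly effort, and the latter prove uniqueness under majority rule. In those equilibria only total spending is random, and it is always spread over all battlefields. Our work differs in that the odds are not concave, and the candidates randomize over *where* they campaign. We borrow from these papers the idea of comparing allocations two battlefields at a time.

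That it can pay to abandon states is known. The allocation of Brams and Davis (1974) is only locally optimal, and Valles and Beaglehole (2024) show numerically that it can be exploited by sacrificing states. Equal splits over a subset also arise in the gladiator game of Rinott, Scarsini and Yu (2012), where they form pure equilibria. We know of no earlier exact solution of a noisy majority game in which the set of abandoned states must be random.

Finally, the algorithm of Morales and Thraves is a double oracle method (see Adam et al. 2021). Zhang and Sandholm (2024) construct games on which such methods are slow although a small equilibrium exists. Here the obstacle is the equilibrium itself. Our counting argument adapts the lower bound of Ray-Chaudhuri and Wilson (1975) on the size of combinatorial designs.

## 3. Electoral College

Two candidates, $A$ and $B$, compete in $n\ge3$ states. Each state has one electoral vote and bias parameters $\alpha_i=\beta_i=\alpha>0$. We measure effort in units of $1/n$ of the budget, so a *plan* is a vector $\mathbf x\ge0$ with $\sum_i x_i=n$. Given plans $\mathbf x$ and $\mathbf y$, the share of $A$ in the two-party vote of state $i$ has distribution
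$$\mathrm{Beta}\big(k(\alpha+x_i/n),\;k(\alpha+y_i/n)\big),$$
independently across states. Abstention does not affect this distribution (Morales and Thraves 2020, Lemma 1). The candidate who carries more states wins, and a fair coin breaks a tie.

Let $K(\mathbf x,\mathbf y)=2\,\mathbb P(A\text{ wins})-1$, extended to mixed strategies by expectation. Since $K$ is antisymmetric, the game has value zero.

**Definition 1.** A mixed strategy $\nu$ is *$\epsilon$-optimal* if $K(\mathbf x,\nu)\le\epsilon$ for every plan $\mathbf x$. It is *optimal* if it is $0$-optimal. An *equilibrium* is a pair of optimal strategies.

**Definition 2.** A *flat plan of size $m$* puts effort $h_m=n/m$ in each of $m$ states and nothing elsewhere. We identify it with its set of states. The uniform distribution on these $\binom nm$ plans is denoted by $\sigma_m$.

Let $N$ be the odd number among $n$ and $n+1$, and define
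$$s=\sqrt{\frac{k}{2\alpha n^2}},\qquad \theta=1+\frac{4}{\pi(N-2)},\qquad \xi=1-\frac{n}{\theta k}.$$
One unopposed unit of effort moves the vote of a state by about $s$ standard deviations.

**Assumption 1.** $k\ge n$ and $s\le s_0$, where $s_0>0$ is a sufficiently small absolute constant.

Assumption 1 is in force throughout. Unless stated otherwise, the positive constants $c,C,C_0,C_1,\dots$ and those implied by $O(\cdot)$ are absolute. In particular, they do not depend on $n$.

### 3.1. Equilibrium

Define the decreasing sequence $H_m=\frac nm+\frac n{m+1}$ for $m<n$, and set $H_n=-\infty$.

**Theorem 1.** *Under Assumption 1, there is an integer $m$ with $n/2<m\le n$ such that:*

*(i) The pair $(\sigma_m,\sigma_m)$ is an equilibrium, and $H_m-C_0s^2\le 3\xi\le H_{m-1}+C_0s^2$.*

*(ii) For fixed $n$ and $\alpha$, it is the only equilibrium for all but finitely many $k$.*

*(iii) If an integer in $(n/2,n]$ satisfies*
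$$H_m+2C_0s^2\le 3\xi\le H_{m-1}-2C_0s^2,\tag{1}$$
*then it is the integer in (i), and the equilibrium is unique.*

*Proof.* See Appendix E. ∎

**Corollary 1.** *Under Assumption 1,*
$$\frac mn=\min\Big\{1,\frac{2k}{3(k-n)}\Big\}+O\Big(\frac1n+s^2\Big).$$
*Moreover, let $k^*=\dfrac{3n(n-1)}{\theta(n-2)}$. If $k\le(1-Cs^2)k^*$, the even split over all states is the unique optimal strategy. If $k\ge(1+Cs^2)k^*$, there is no equilibrium in pure strategies.*

*Proof.* See Appendix E. ∎

The intuition is as follows. To first order, the payoff is linear in total effort, which is fixed. Against an opponent who treats the states symmetrically, the first term that depends on the plan is proportional to $\sum_i(3\xi x_i^2-x_i^3)$. The return per unit of effort, $3\xi x-x^2$, peaks at $x=3\xi/2$. When this level exceeds the average effort of one, the candidate pays for it by skipping states. As $k/n$ grows, the level tends to $3/2$, which she can afford in two thirds of the states.

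This expansion does not prove the theorem. Its error can exceed the payoff difference between adjacent sizes, and it sees only the marginals of the opponent's strategy.

### 3.2. Deriving the Equilibrium

The proof rests on three propositions. The first reduces best responses to flat plans.

**Proposition 1.** *Let $m>n/2$ and $U(\mathbf x)=K(\mathbf x,\sigma_m)$. Every maximizer of $U$ is a flat plan of size greater than $n/2$.*

*More generally, there are absolute constants $R\ge3$, $C_1$ and $\delta_0>0$ with the following property. Let $\Gamma=s^3n^{-1/2}e^{-C_1ns^2}$. If $U(\mathbf x)\ge\max U-\delta\Gamma$ with $0\le\delta\le\delta_0$, then $\mathbf x\in[0,R]^n$, and $\mathbf x$ is within $\ell^1$-distance $Cn\sqrt\delta$ of a flat plan of size at least $n/3$.*

*Proof.* See Appendix B. ∎

The second compares sizes, precisely enough to separate adjacent integers.

**Proposition 2.** *There is a symmetric function $\Lambda(h,h')=h+h'-3\xi+O(s^2)$, with the error measured in $C^1([1,3]^2)$, such that the following holds. If $l\ne m$ are integers in $[n/3,n]$ and*
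$$|\Lambda(h_l,h_m)|\ge C_2s^2\sqrt{|l-m|}\,/\,n,$$
*then $K(\sigma_l,\sigma_m)$ has the sign of $(l-m)\Lambda(h_l,h_m)$ and absolute value at least $cs^5n^{-3/2}$.*

*Proof.* See Appendix C. ∎

The third gives uniqueness. Two flat plans of equal size always tie, so indifference among them says nothing about a strategy. The information is in the marginal returns. For a list $P$ of $v$ disjoint ordered pairs of states, write $|P|=v$ and
$$\chi_P(S)=\prod_{(a,b)\in P}\big(\mathbb 1_{a\in S}-\mathbb 1_{b\in S}\big).$$

**Proposition 3.** *Let $n/2<m<n$, and let $\nu$ be a distribution on flat plans of size $m$. Let $\zeta(\nu)$ be the maximum of $|(\partial_{x_i}-\partial_{x_j})K(S,\nu)|$ over flat plans $S$ of size $m$ and $i,j\in S$. Then*
$$|\mathbb E_\nu\chi_P|\le (n/s)^{C|P|}\,\zeta(\nu)\qquad\text{whenever }1\le|P|\le n-m.$$
*If $\nu$ is optimal, then $\nu=\sigma_m$.*

*Proof.* See Appendix D. ∎

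Thus any pattern in the choice of states, however many states it involves, lets the opponent gain by moving a little effort between two states of a suitable plan.

## 4. The Number of Plans

Table 1 evaluates the formulas above. By Theorem 1(iii), its last two rows are exact for all sufficiently large $\alpha$.

| $n$ | 3 | 5 | 10 | 20 | 50 |
|---|---|---|---|---|---|
| Threshold $k^*$ | 7.9 | 14.0 | 29.6 | 59.4 | 149.2 |
| States visited at $k=10n$ | 2 | 4 | 7 | 15 | 37 |
| Plans used at $k=10n$ | 3 | 5 | 120 | 15,504 | $\binom{50}{13}\approx3.5\cdot10^{11}$ |

*Table 1. The unique equilibrium with identical, highly polarized swing states.*

These counts are due to the majority objective. Against any opponent, the $n$ cyclic shifts of one flat plan already carry the same expected number of states as $\sigma_m$.

### 4.1. Approximately Optimal Strategies

**Theorem 2.** *Suppose that Assumption 1 holds, and that (1) holds with $n/2<m<n$.*

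*(i) For every integer $1\le t\le(n-m)/2$, every $(s/n)^{C_3t}$-optimal strategy uses at least $\binom nt$ plans.*

*(ii) Every $(s/n)^{C_3n}$-optimal strategy uses at least $\binom nm$ plans.*

*Proof.* See Appendix F. ∎

For example, let $n$ be a multiple of 4, let $k=9n$, and let $\alpha$ be a large absolute constant. For $m=3n/4$,
$$H_m\le\tfrac83-\tfrac1n,\qquad \tfrac83\le3\xi\le\tfrac83+\tfrac{0.6}n,\qquad H_{m-1}\ge\tfrac83+\tfrac{16}{9n}.$$
Since $s^2=9/(2\alpha n)$, condition (1) holds. The unique optimal strategy skips a uniformly random quarter of the states. By part (i), no fixed polynomial number of plans attains every inverse-polynomial accuracy.

Some dependence on the accuracy is unavoidable, because sampling from an optimal strategy gives small approximately optimal ones (Althöfer 1994, Lipton and Young 1994).

Algorithm 3 of Morales and Thraves starts with $n$ plans per candidate and adds at most $n$ per iteration. Under the hypotheses of Theorem 2, it therefore needs at least $\binom nt/n-1$ iterations to reach the accuracy in part (i), whatever lattice it uses.

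### 4.2. Effect of Polarization

Polarization multiplies all biases by a common factor $f$. The next result allows leaning states alongside the swing states.

**Corollary 2.** *Fix $n\ge3$, $k\ge n$ and $n/2<m<n$ with $H_m<3\xi<H_{m-1}$. Take $n$ swing states with equal electoral votes and biases $(f\alpha,f\alpha)$. Add any fixed set of states with biases $(f\alpha_i,f\beta_i)$, $\alpha_i\ne\beta_i$, such that those leaning to $A$ and those leaning to $B$ hold equally many electoral votes. For all sufficiently large $f$, every equilibrium strategy uses at least $\binom nm$ plans.*

*Proof.* See Appendix G. ∎

## 5. Conclusions

With identical swing states, $k\ge n$, and effort that is small relative to noise, the Electoral College game has an explicit equilibrium. Candidates visit every state until $k$ reaches about $k^*$, where $k^*\sim3n$ for large $n$. Beyond that point they skip a random set of states, whose share approaches one third. Apart from finitely many values of $k$, this set must be exactly uniform. The small supports seen in computations are therefore not a general property of the model, even under high polarization.

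We have not computed $s_0$, and we do not describe all equilibria at the exceptional values of $k$. Unequal swing states, and effort that is large relative to noise, remain open.

## Appendix A. Formulas for the Payoff

The constant $s_0$ is chosen after all other constants. Write $\kappa=k/n\ge1$ and $L=N-2\ge n/3$. Let $u(x,y)$ be twice the probability that $A$ carries a state with efforts $x,y$, minus one. It is antisymmetric and increasing in $x$.

Let $M(u_1,\dots,u_N)$ be the expected sign of a sum of $N$ independent $\pm1$ variables with means $u_i$. This function is symmetric, odd, multi-affine and nondecreasing. We have $K(\mathbf x,\mathbf y)=M(\mathbf u)$ with $u_i=u(x_i,y_i)$. For even $n$, the last variable is the coin and $u_N=0$.

For odd $r$, we have $\operatorname{sign}r=\frac2\pi\int_0^{\pi/2}\frac{\sin r\phi}{\sin\phi}\,d\phi$. Taking expectations and substituting $\tau=\tan\phi$ gives
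$$M(\mathbf u)=\omega\,\mathbb E\Big[\tau^{-1}\operatorname{Im}\prod_i(1+\mathrm iu_i\tau)\Big].\tag{2}$$
Here $\tau>0$ has density $\frac2{\pi\omega}(1+\tau^2)^{-(N+1)/2}$, and the normalizing constant satisfies $c\le\omega\sqrt n\le C$. The moments of $\tau$ up to order $N-1$ are finite, and $\mathbb E\tau^2=1/L$.

**Lemma 1.** *Let $D(z)=\sqrt{2/\pi}\,z-2\Phi(z)+1$, where $\Phi$ is the standard normal distribution function. There is $\lambda=\sqrt{2/\pi}\,s\,(1+O(s^2))$ such that:*

*(a) For each fixed $R$ and sufficiently small $s$, in $C^2([0,R]^2)$,*
$$u(x,y)=\lambda(x-y)-\frac{\pi\lambda^3}{12}\Big[(x-y)^3+\frac3\kappa(x^2-y^2)\Big]+O_R(s^5).$$

*(b) For $x\le10/s$ and $y\le2$, $\;u(x,y)=\lambda(x-y)-D(sx)+O(s^3(1+x)^2)$.*

*(c) For all $x\ge0$ and $y\le2$, $\;|u(x,y)|\le Cs(1+x)$.*

*Proof.* Let $S\sim\mathrm{Beta}(a,b)$ be the vote share, and put
$$q=\frac1{a+b}=\frac{s^2/\kappa^2}{1+s^2(x+y)/\kappa},\qquad z=(a-b)\sqrt q=\frac{s(x-y)}{\sqrt{1+s^2(x+y)/\kappa}}.$$
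The variable $\frac1{2\sqrt q}\log\frac S{1-S}$ has density proportional to $\exp(zw-w^2\ell(qw^2))$, where $\ell(v)=v^{-1}\log\cosh\sqrt v$. The function $\ell$ is smooth and decreasing on $[0,\infty)$, has bounded derivatives, and satisfies $\ell(0)=1/2$. For $q\le1/400$ we have $w^2\ell(qw^2)\ge20|w|-400$.

Differentiating under the integral sign shows that $u$ is a smooth function of $(z,q)\in[-10,10]\times[0,1/400]$. It is odd in $z$ and equals $2\Phi(z)-1$ at $q=0$. Hence
$$u=\Upsilon(q)z-z^3\,\Xi(z,q),$$
with $\Upsilon,\Xi$ smooth and $\Xi$ even in $z$. Here $\Upsilon(0)=\sqrt{2/\pi}$, $z^3\Xi(z,0)=D(z)$ and $\Xi(0,0)=\sqrt{2/\pi}/6$. Set $\lambda=s\Upsilon(s^2/\kappa^2)$.

For (a), substitute $q=s^2/\kappa^2+O(s^4)$ and $z=s(x-y)-\frac{s^3}{2\kappa}(x^2-y^2)+O(s^5)$, both valid in $C^2$.

For (b), substitute $q=s^2/\kappa^2+O(s^4(1+x))$ and $z=s(x-y)+O(s^3(1+x)^2)=sx+O(s)$, and use $|D'(z)|\le z^2$.

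Part (c) follows from (b) and $|u|\le1$. ∎

Now single out states 1 and 2. Let $r$ be the sum of the other $L$ signs, and put $\Pi=\mathbb P(|r|=1)$ and $\varrho=[\mathbb P(r=1)-\mathbb P(r=-1)]/\Pi$. Conditioning on $r$ gives
$$M(\mathbf u)=M_0+\tfrac12\Pi\,(u_1+u_2-\varrho u_1u_2),\tag{3}$$
where $M_0,\Pi,\varrho$ do not depend on $u_1,u_2$.

**Lemma 2.** *Let $\eta\le1/20$.*

*(a) If $\frac1L\sum_{i\ge3}|u_i|\le\eta$, then $|\varrho|\le C\eta$.*

*(b) If $|u_i|\le\eta$ for all $i\ge3$, then $\varrho=\frac1L\sum_{i\ge3}u_i+O(\eta^2)$ and $\Pi\ge cn^{-1/2}e^{-n\eta^2}$. Changing one of these means within $[-\eta,\eta]$ multiplies $\Pi$ by $1+O(\eta)$.*

*Proof.* Write $L=2j+1$ and $o_i=(1+u_i)/(1-u_i)$. In terms of elementary symmetric polynomials,
$$\frac{1+\varrho}{1-\varrho}=\frac{e_{j+1}(\mathbf o)}{e_j(\mathbf o)}.$$
For $L'$ positive numbers with mean $\bar o$, Newton's inequalities give $e_{i+1}/e_i\le\bar o\,(L'-i)/(i+1)$.

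In (b), the ratio is therefore at most $1+\frac2L\sum_{i\ge3} u_i+O(\eta^2)$. In (a), condition on the $v\le2\eta L$ signs whose mean exceeds $1/2$. The remaining odds have mean at most $1+C\eta$, so the ratio is at most $\frac{j+1}{j+1-v}(1+C\eta)=1+O(\eta)$. Replacing $\mathbf u$ by $-\mathbf u$ gives the matching lower bounds on $\varrho$.

A sign vector and its negative have total probability at least $2^{1-L}\prod_{i\ge3}\sqrt{1-u_i^2}$, by the inequality of arithmetic and geometric means. Summing over the $\binom Lj$ vectors with sum 1 gives the bound on $\Pi$. Finally, changing one mean multiplies the probability of each sign vector by $1+O(\eta)$. ∎

## Appendix B. Proof of Proposition 1

Let $\mathbf y\sim\sigma_m$, so that $y_i\le2$ and $\mathbb Ey_i=1$.

**Step 1: large efforts.** Suppose $x_1>R$. Some other coordinate, say $x_2$, is at most 1. Replace both by their average, and consider the bracket in (3) for a fixed $\mathbf y$. Lemmas 1(c) and 2(a) give $|\varrho|\le Cs$.

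If $x_1\le10/s$, then $\varrho u_1u_2=O(s^3x_1^2)$ before and after the move. By Lemma 1(b), the bracket increases by
$$D(sx_1)-2D(sx_1/2)+O(s^3x_1^2)\ge cs^3x_1^3-Cs^3x_1^2.$$
Here we used that $D$ is strictly convex on $[0,10]$ and that $D(z)/z^3$ has a positive limit at 0. Fix $R\ge3$ so large that this increase is at least $s^3$.

If $x_1>10/s$, the bracket is at most $1+O(s)$ before the move. Afterwards it is at least $2u(5/s,2)-O(s)=4\Phi(5)-2-O(s)$. So it again increases by at least $s^3$.

Each move lowers $\sum x_i^2$ by at least 2, so repeated moves reach $[0,R]^n$. Lemma 2(b) applies to the last move, which raises $U$ by at least $c\Gamma$ for a suitable $C_1$. For small $\delta_0$, the plans in the proposition therefore lie in $[0,R]^n$.

**Step 2: moves between two states.** Start from a plan in $[0,R]^n$, and vary $x_1,x_2$ with $\Sigma=x_1+x_2$ fixed. Errors in this step are measured in $C^2$ along that segment. Put $d_i=x_i-y_i$, so that $d_1+d_2$ is constant.

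Since the budgets are equal, Lemmas 1(a) and 2(b) give $\varrho=-\lambda(d_1+d_2)/L+O(s^2)$. Using $3d_1d_2(d_1+d_2)=(d_1+d_2)^3-d_1^3-d_2^3$, we obtain
$$u_1+u_2-\varrho u_1u_2=\text{const}-\frac{\pi\lambda^3}{12}\sum_{i=1,2}\Big(\theta d_i^3+\frac3\kappa x_i^2\Big)+O(s^4).$$

Given $(y_1,y_2)$, the opponent visits a uniform set of $m$, $m-1$ or $m-2$ of the other states. These sets can be coupled to differ in at most two states. Lemma 2(b) then gives $\mathbb E[\Pi\mid y_1,y_2]=(1+O(s))\,\mathbb E\Pi$. Also,
$$\mathbb E\sum_{i=1,2}\Big(\theta d_i^3+\frac3\kappa x_i^2\Big)=\text{const}+\theta\sum_{i=1,2}(x_i^3-3\xi x_i^2)=\text{const}-3\theta(\Sigma-2\xi)x_1x_2.$$
Therefore
$$U=\text{const}+A_{12}\big[(\Sigma-2\xi)x_1x_2+O(s)\big],\qquad A_{12}=\frac{\pi\theta\lambda^3}{8}\,\mathbb E\Pi\ge c\Gamma.\tag{4}$$

**Step 3: excluding a degenerate pair.** Let $\mathbf x$ be as in the proposition, and let $x_1\ge1$ be its largest coordinate. We claim that $|x_1+x_i-2\xi|>10^{-5}$ for all $i\ne1$.

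Suppose this fails for $i=2$. Then $1\le\Sigma\le2.1$. Since $n\ge3$, another coordinate, say $x_3$, is at least $0.9$. Choose $a\in\{0.2,0.5,0.8\}$ with $|a-x_3|\ge0.1$ and $|a+x_3-2\xi|\ge0.1$. This is possible because each condition excludes at most one value.

By (4), moving to $(a,\Sigma-a,x_3,\dots)$ loses at most $A_{12}(2\cdot10^{-5}+O(s))$. Next, equalize coordinates 1 and 3 if $a+x_3>2\xi$, and merge them into one state otherwise. This gains at least $A_{13}(2.5\cdot10^{-4}-O(s))$.

By symmetry of $\sigma_m$, the lists of remaining efforts that define $A_{12}$ and $A_{13}$ can be taken to differ in one entry. Thus $A_{13}=(1+O(s))A_{12}$ by Lemma 2(b). The net gain is at least $c\Gamma$, which is impossible for small $\delta_0$.

**Step 4: conclusion.** For each $i\ne1$, the function $U$ is symmetric on the segment for the pair $(1,i)$. By (4) and Step 3, one of two cases holds.

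- If $x_1+x_i>2\xi$, its second derivative is at most $-c\Gamma$. Equalizing gains at least $c\Gamma(x_1-x_i)^2$, so $x_1-x_i\le C\sqrt\delta$.
- If $x_1+x_i<2\xi$, its second derivative is at least $c\Gamma$. Merging gains at least $c\Gamma x_1x_i$, so $x_i\le C\delta$. In this case $x_1<2$.

Let $S$ consist of state 1 and the states in the first case. Then $\big|n-|S|x_1\big|\le Cn\sqrt\delta$, so $\mathbf x$ is within $Cn\sqrt\delta$ of the flat plan $S$. Either $|S|=n$, or $x_1<2$ and hence $|S|>n(1-C\sqrt\delta)/2$. This proves both statements. ∎

## Appendix C. Proof of Proposition 2

For $h\in[1,3]$, let $X_h$ equal $h$ with probability $1/h$ and 0 otherwise. Let $F(h,h')$ be the expectation of $u-u^3/(3L)$ at independent efforts $X_h,X_{h'}$. By Lemma 1(a),
$$F(h,h')=-\frac{\pi\theta\lambda^3}{12}(h-h')(h+h'-3\xi)+O(s^5)\quad\text{in }C^2.$$
Since $F$ is antisymmetric, we can write $F=-\frac{\pi\theta\lambda^3}{12}(h-h')\Lambda$, with $\Lambda$ as in the statement.

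Put $d=|l-m|$, $\delta=s^3d/n$ and $Z=nF(h_l,h_m)$. Since $d/n\le|h_l-h_m|\le9d/n$, the number $Z$ has the sign of $(l-m)\Lambda(h_l,h_m)$, and
$$Z_0:=c_2C_2s^2\delta\sqrt d\le|Z|\le Cn\delta$$
for an absolute $c_2>0$. By antisymmetry we may assume $Z>0$. We take $s_0$ so small that $c_2C_2s^2\le1$. The constants below then do not depend on $C_2$.

**Step 1: power sums.** Let $J$ be the number of states that both candidates visit. It is hypergeometric, so $\mathbb P(|J-\mathbb EJ|\ge t)\le2e^{-2t^2/n}$ (Hoeffding 1963). Apart from zeros, the vector $\mathbf u$ has

- $l-J$ entries $a=u(h_l,0)$,
- $m-J$ entries $-b$, where $b=u(h_m,0)$,
- $J$ entries $g=u(h_l,h_m)$.

By Lemma 1(a), $a,b=O(s)$, while $a-b$ and $g$ are $O(sd/n)$, and $g-a+b=O(\delta)$.

Subtract $(Z-Z_0)/n=O(\delta)$ from each of $u_1,\dots,u_n$, and call the result $\tilde{\mathbf u}$. By monotonicity, $K(\sigma_l,\sigma_m)\ge\mathbb EM(\tilde{\mathbf u})$. For a smooth odd function $\psi$,
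$$\sum_i\psi(u_i)=(l-m)\psi(a)+(m-J)(\psi(a)-\psi(b))+J\psi(g),$$
and consequently
$$\Big|\sum_i\psi(\tilde u_i)\Big|\le Csd\max_{|w|\le Cs}|\psi'(w)|.\tag{5}$$

Let $p_j=\sum_i\tilde u_i^{\,j}$. Then $p_3=O(n\delta)$, and the definition of $Z$ gives $\mathbb E[p_1-p_3/(3L)]=Z_0+O(s^2\delta)$. Hence
$$\mathbb Ep_1=O(\delta\sqrt d),\qquad p_1-\mathbb Ep_1=(g-a+b)(J-\mathbb EJ),\qquad \mathbb E|p_1|^3\le C\delta^3n^{3/2}.\tag{6}$$

Take $\tau$ independent of $J$, and put $Q=p_1-p_3\tau^2/3$. Thus $\mathbb EQ=Z_0+O(s^2\delta)$. We will show that
$$\mathbb E\Big[\tau^{-1}\operatorname{Im}\prod_i(1+\mathrm i\tilde u_i\tau)-Q\Big]=O(s^2\delta\sqrt d).\tag{7}$$
For large $C_2$, (2) and (7) give $K(\sigma_l,\sigma_m)\ge\omega Z_0/2\ge cs^5n^{-3/2}$, as required.

**Step 2: the range $\tau>1$.** Expand the product in the polynomials $e_j(\tilde{\mathbf u})$. We have $e_1=p_1$ and
$$e_3-p_3/3=(p_1^3-3p_1p_2)/6=O(n^3s^5).$$
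For $j\ge5$ we have $|e_j|\le\binom nj(Cs)^j\le C's^5\binom nj20^{-j}$. So the integrand in (7) is at most $Cs^5\tau^{-1}(1+\tau/20)^n$ in absolute value. Since $1+\tau/20\le0.8\sqrt{1+\tau^2}$, this range contributes $O(s^5\sqrt n\,0.8^n)=O(s^2\delta)$.

**Step 3: the range $\tau\le1$.** Write the product as $\mathcal Ae^{\mathrm i\Theta}$, where
$$\mathcal A=\prod_i(1+\tilde u_i^2\tau^2)^{1/2}\le e^{Cns^2\tau^2},\qquad \Theta=\sum_i\arctan(\tilde u_i\tau).$$
The density of $\tau$ is at most $C\sqrt n\,e^{-n\tau^2/4}$ on this range, so
$$\mathbb E\big[\mathbb 1_{\tau\le1}\,e^{Cns^2\tau^2}\tau^{2j}\big]=O(n^{-j}),\qquad 0\le j\le4.\tag{8}$$
The integrand in (7) equals $\mathcal A(\tau^{-1}\sin\Theta-Q)+(\mathcal A-1)Q$.

For the first term, apply (5) to $\psi(w)=\arctan(w\tau)-w\tau+(w\tau)^3/3$. This gives $\Theta=\tau Q+O(s^2n\delta\tau^5)$. Since $|\sin\Theta-\Theta|\le|\Theta|^3$,
$$|\tau^{-1}\sin\Theta-Q|\le C\big(s^2n\delta\tau^4+|p_1|^3\tau^2+n^3\delta^3\tau^8\big).$$
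By (6) and (8), the first term contributes $O(s^2\delta+\delta^3\sqrt n)$. Moreover, $\delta^3\sqrt n\le s^6\delta\sqrt d$.

For the second term, note that $0\le\mathcal A-1\le Cns^2\tau^2e^{Cns^2\tau^2}$. By (8), the parts $\mathbb Ep_1$ and $-p_3\tau^2/3$ of $Q$ contribute $O(s^2\delta\sqrt d)$. For fixed $\tau$, the remaining part contributes $(g-a+b)\operatorname{Cov}(J,\mathcal A)$.

Increasing $J$ by one changes two entries of $\tilde{\mathbf u}$, and so changes $\mathcal A$ by at most $Cs^2\tau^2e^{Cns^2\tau^2}$. The covariance is at most this bound times $\operatorname{Var}J=O(n)$. By (8), this part contributes $O(s^2\delta)$. This proves (7). ∎

## Appendix D. Proof of Proposition 3

We use the following standard decomposition (James 1978, Filmus 2016). For $m\ge n/2$, give the real functions on $m$-subsets the inner product of the uniform distribution. They form an orthogonal sum $W_0\oplus\dots\oplus W_{n-m}$, where $W_v$ is spanned by the $\chi_P$ with $|P|=v$. Each $W_v$ is irreducible under permutations of the states. For $t\le n-m$, the sum $W_0\oplus\dots\oplus W_t$ has dimension $\binom nt$, and consists of the polynomials of degree at most $t$ in the indicators $\mathbb 1_{i\in S}$.

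Put $h=h_m$, $b=u(h,0)$, $p=\partial_xu(h,h)$, $p'=\partial_xu(h,0)$ and $z=1+b^2\tau^2$. By Lemma 1(a), we have $b\ge cs$, $p>0$ and
$$p-p'=\tfrac\pi4\lambda^3h^2+O(s^5)\ge cs^3.$$

Let $S,T$ be flat plans of size $m$. The vector $\mathbf u$ equals $b$ on $S\setminus T$, equals $-b$ on the equally large set $T\setminus S$, and vanishes elsewhere. In particular, $K(S,T)=0$. For distinct $i,j\in S$ and $r=|S\setminus(T\cup\{i,j\})|$, we claim that
$$(\partial_{x_i}-\partial_{x_j})K(S,T)=(\mathbb 1_{i\in T}-\mathbb 1_{j\in T})\;\omega\,\mathbb E\big[z^r(pz-p')\big].\tag{9}$$
If $T$ contains both or neither of $i,j$, the left side vanishes by symmetry. If $i\in T$ and $j\notin T$, then (2) gives $\partial M/\partial u_i=\omega\,\mathbb Ez^{r+1}$ and $\partial M/\partial u_j=\omega\,\mathbb Ez^r$. These are finite because $2(r+1)\le2(n-m)\le N-1$. The remaining case is symmetric.

Let $P$ consist of $(i,j)$ and a list $P'$ of $v-1$ further pairs, where $v\le n-m$. Draw a random set $S$ from three independent parts:

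- the states $i$ and $j$,
- one uniformly chosen member of each pair in $P'$,
- a uniform set $S_0$ of $m-v-1$ of the other $n-2v$ states.

Averaging over $S$,
$$\mathbb E_S\big[\chi_{P'}(S)z^r\big]=\Big(\frac{1-z}2\Big)^{v-1}\chi_{P'}(T)\;\mathbb E_{S_0}z^{|S_0\setminus T|}.$$
If $\chi_P(T)\ne0$, then $T$ contains exactly $m-v$ of the other $n-2v$ states. The last factor is then a number $Y(\tau)\ge1$ that does not depend on $T$. So (9) gives, for every $T$,
$$\mathbb E_S\big[\chi_{P'}(S)(\partial_{x_i}-\partial_{x_j})K(S,T)\big]=(-1)^{v-1}\gamma_v\,\chi_P(T).$$
By Jensen's inequality,
$$\gamma_v=\omega\,\mathbb E\Big[\Big(\frac{b^2\tau^2}2\Big)^{v-1}Y(\tau)(pz-p')\Big]\ge\omega(p-p')\Big(\frac{b^2}{2L}\Big)^{v-1}\ge(s/n)^{Cv}.$$
Averaging over $T\sim\nu$ gives $\gamma_v|\mathbb E_\nu\chi_P|\le\zeta(\nu)$, which is the stated bound.

If $\nu$ is optimal, every flat plan $S$ of size $m$ maximizes $K(\cdot,\nu)$, because $K(S,\nu)=0$. The first-order conditions give $\zeta(\nu)=0$. Thus $\nu$ is orthogonal to $W_1,\dots,W_{n-m}$, so it is uniform. ∎

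## Appendix E. Proofs of Theorem 1 and Corollary 1

Write $G(l,m)=K(\sigma_l,\sigma_m)$. By symmetry, this is also the payoff of each flat plan of size $l$ against $\sigma_m$. For $n/3\le l<n$, put
$$\Lambda_l=\Lambda(h_l,h_{l+1})=H_l-3\xi+O(s^2).$$
By Proposition 2, we can choose $C_0$ so that
$$|H_l-3\xi|\ge C_0s^2\ \Longrightarrow\ G(l+1,l)\text{ has the sign of }H_l-3\xi,\ \text{ and }|G(l+1,l)|\ge cs^5n^{-3/2}.\tag{10}$$
We may assume that $C_2s^2\le1/20$ and that both partial derivatives of $\Lambda$ are at least $1/2$.

**Part (i).** For $l=\lfloor n/2\rfloor$ we have $H_l\ge10/3>3\xi+1/3$, so $G(l+1,l)>0$. Let $m\le n$ be the largest integer with $G(m,m-1)>0$. Then $m>n/2$ and $G(m-1,m)<0$. If $m<n$, then also $G(m+1,m)\le0$. The inequalities in (i) follow from (10).

Proposition 2 also gives $\Lambda_{m-1}>-1/(20n)$, and $\Lambda_m<1/(20n)$ if $m<n$. Consecutive levels $h_l$ differ by at least $1/n$. So for $d\ge2$, whenever the size $m\pm d$ lies in $[n/3,n]$,
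$$\Lambda(h_{m+d},h_m)\le\frac1{20n}-\frac{d-1}{2n}\le-\frac{\sqrt d}{20n},\qquad \Lambda(h_{m-d},h_m)\ge\frac{\sqrt d}{20n}.$$
By Proposition 2,
$$G(l,m)\le-cs^5n^{-3/2}\qquad\text{for }l\ge n/3,\ |l-m|\ge2.\tag{11}$$
Thus no flat plan of size at least $n/3$ has a positive payoff against $\sigma_m$. By Proposition 1, $\sigma_m$ is optimal.

**Part (ii).** Suppose that $m=n$ or $G(m+1,m)\ne0$. Then the best responses to $\sigma_m$ are exactly the flat plans of size $m$. Every optimal strategy is supported on them. It therefore equals $\sigma_m$, trivially if $m=n$ and by Proposition 3 otherwise.

Fix $n$ and $\alpha$. Assumption 1 confines $k$ to the compact interval $[n,2s_0^2\alpha n^2]$. For $n/2<l<n$, the function $k\mapsto G(l+1,l)$ is real analytic on $(0,\infty)$. It is positive at $k=n$ by (10), since there $3\xi\le12/(\pi+4)<1.7$ and $H_l>2$. So it has finitely many zeros in the interval.

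**Part (iii).** Since $H_l$ is decreasing, an integer satisfying (1) is the only one that can satisfy the inequalities in (i). If it is less than $n$, then (10) gives $G(m+1,m)<0$. Uniqueness follows as in (ii). ∎

**Corollary 1.** We have $H_{m-1}=2n/m+O(1/n)$, and the same holds for $H_m$ when $m<n$. Part (i) therefore gives
$$n/m=\max\{1,3\xi/2\}+O(1/n+s^2).$$
Since $\xi=1-n/k+O(1/n)$, the formula for $m/n$ follows. Next,
$$3\xi-H_{n-1}=\frac{n-2}{n-1}\Big(1-\frac{k^*}k\Big).$$
If $k\le(1-Cs^2)k^*$ with $C$ large, then (1) holds with $m=n$.

If $k\ge(1+Cs^2)k^*$, then (10) gives $G(n-1,n)>0$, so the even split is not optimal. Any other optimal pure plan would be a best response to $\sigma_m$, hence flat of a size in $(n/2,n)$. Proposition 3, applied to that size, excludes it. ∎

## Appendix F. Proof of Theorem 2

Put $\Omega=n/s$ and $U=K(\cdot,\sigma_m)$, so that $\max U=0$. Condition (1) gives $4C_0s^2\le H_{m-1}-H_m=O(1/n)$, and hence $\Gamma\ge\Omega^{-C}$. By (10) and (11), $G(l,m)\le-\Omega^{-C}$ for every $l\ne m$ with $l\ge n/3$. By Lemma 1(a), the first and second partial derivatives of $K$ are $O(1)$ when both plans lie in $[0,R]^n$.

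**Step 1: rounding.** Let $\operatorname{dist}(\mathbf x)$ be the $\ell^1$-distance to the nearest flat plan of size $m$. We claim that
$$\operatorname{dist}(\mathbf x)^2\le\Omega^C|U(\mathbf x)|.\tag{12}$$
Suppose first that $|U(\mathbf x)|\le\Omega^{-C'}$, with $C'$ large. Proposition 1 places $\mathbf x$ within $\Omega^C|U(\mathbf x)|^{1/2}$ of a flat plan of some size $l\ge n/3$. The derivative bound and the gap in $G(l,m)$ force $l=m$. If instead $|U(\mathbf x)|>\Omega^{-C'}$, then (12) follows from $\operatorname{dist}\le2n$.

Let $\nu$ be $\epsilon$-optimal, where we may assume $\epsilon\le\Omega^{-C_3}$ with $C_3$ large. Then $\mathbb E_\nu|U|=K(\sigma_m,\nu)\le\epsilon$, so (12) gives $\mathbb E_\nu\operatorname{dist}\le\Omega^C\sqrt\epsilon$.

Replace each plan of $\nu$ by a nearest flat plan of size $m$. The resulting strategy $\nu'$ uses no more plans than $\nu$. For $\mathbf x\in[0,3]^n$, rounding $\mathbf y$ changes $K(\mathbf x,\mathbf y)$ by at most $C\operatorname{dist}(\mathbf y)$. This follows from the derivative bound if the distance is at most 1, and from $|K|\le1$ otherwise. Hence $K(\mathbf x,\nu')\le\epsilon':=\Omega^C\sqrt\epsilon\le1$ for all such plans $\mathbf x$.

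Now $K(S,\nu')=0$ for every flat plan $S$ of size $m$. Moving effort $\sqrt{\epsilon'}$ in either direction between two states of $S$, Taylor's formula gives $\zeta(\nu')\le C\sqrt{\epsilon'}$. By Proposition 3,
$$|\mathbb E_{\nu'}\chi_P|\le\Omega^{C|P|}\epsilon^{1/4},\qquad 1\le|P|\le n-m.\tag{13}$$

**Step 2: polynomials.** Average the orthogonal projections onto the lines spanned by the $\chi_P$ with $|P|=v$. The result is self-adjoint, commutes with permutations, vanishes on $W_v^\perp$ and has trace one. By irreducibility, it is $1/\dim W_v$ times the projection onto $W_v$.

Since $|\chi_P|=\chi_P^2$, we have $|\langle\psi,\chi_P\rangle|\le\|\psi\|_\infty\langle\chi_P,\chi_P\rangle$. So the component of $\psi$ in $W_v$ is a combination of the $\chi_P$ whose coefficients have total absolute value at most $\|\psi\|_\infty\dim W_v$. For $\psi$ of degree at most $r\le n-m$, (13) gives
$$|\mathbb E_{\nu'}\psi-\mathbb E_{\sigma_m}\psi|\le\binom nr\Omega^{Cr}\epsilon^{1/4}\|\psi\|_\infty.\tag{14}$$

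**Step 3: counting.** Suppose that $\nu'$ uses fewer than $\binom nt$ plans. Then some nonzero $g\in W_0\oplus\dots\oplus W_t$ vanishes on all of them. The squares of an orthonormal basis of this space sum to a permutation-invariant function, which must be the constant $\binom nt$. By Cauchy–Schwarz, $\|g\|_\infty^2\le\binom nt\mathbb E_{\sigma_m}g^2$. Applying (14) to $\psi=g^2$ yields
$$1\le\binom nt\binom n{2t}\Omega^{2Ct}\epsilon^{1/4}.$$
This is false for $\epsilon\le\Omega^{-C_3t}$ with $C_3$ large, which proves (i).

If $\nu'$ omits some set of $m$ states, apply (14) to its indicator, with $r=n-m$. This gives $2^{-n}\le2^n\Omega^{Cn}\epsilon^{1/4}$, which is false for $\epsilon\le\Omega^{-C_3n}$. This proves (ii). ∎

## Appendix G. Proof of Corollary 2

In this proof, constants may depend on the instance but not on $f$. The game on the swing states alone has $s^2=k/(2f\alpha n^2)$, while $\xi$ does not depend on $f$. So Assumption 1 and (1) hold for large $f$.

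A $\mathrm{Beta}(a,b)$ variable exceeds $1/2$ with the probability that a Gamma variable of shape $a$ exceeds an independent one of shape $b$. By Chernoff's bound, each leaning state goes to its favorite except with probability $O(e^{-cf})$, uniformly in the efforts. When all of them do, their electoral votes cancel.

The payoff of the full game is therefore within $O(e^{-cf})$ of $K$ evaluated at the efforts in the swing states. These efforts may sum to less than the budget, and $K$ increases in those of $A$ and decreases in those of $B$. Either candidate can play $\sigma_m$, so the value of the full game is $O(e^{-cf})$.

Take an equilibrium strategy of either candidate. In each of its plans, move all effort in the leaning states to the first swing state. By monotonicity, the result is an $O(e^{-cf})$-optimal strategy of the game on the swing states, and it uses no more plans. Since $(s/n)^{C_3n}$ decays only polynomially in $f$, Theorem 2(ii) applies for all large $f$. ∎
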